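\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{question}{\textbf{Question}}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CI}{C_{\mathrm{I}}}
\newcommand{\eps}{\epsilon}

\title{The Power of Two Files: The Communication Cost of Long-Run Load Balancing in Torus Cache Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a torus of $n$ servers, each caching $M$ random files from a library of size $K$, under a long stream of independent requests. The randomness of the requests averages out over time, but that of the placement does not. We ask how much communication it takes to correct it.

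Suppose that the files are equally popular and that $K/M^2$ and $nM/K$ are at least a fixed positive power of $n$. If $M=1$, the expected gap between the maximum and the average load grows linearly under every strategy, and holding it to an $\eps$ fraction of the average multiplies the cost of nearest replica routing by $\Omega(\sqrt{\log(1/\eps)})$. A second cache slot removes both obstacles. For all $M\ge2$ and $G\ge2$, the least cost of keeping the gap at most $G$ throughout $m$ requests, with high probability, is
\[
1+\Theta\left(1/M+1/G^2\right)
\]
times the nearest replica cost. Here $m$ is polynomial in $n$ and at least a large constant times $G^2n$. The upper bound is attained by a centralized online strategy, and the lower bound holds offline. Two slots also allow exactly equal request rates under any popularity profile that gives each file a sufficiently large logarithmic number of replicas in expectation.
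\end{abstract}

\centerline{\textbf{Keywords}}
Cache Networks, Load Balancing, Communication Cost, Heavily Loaded Case, Optimal Matching.

\section{Introduction}

\subsection{Problem Motivation}
A request in a cache network can be answered only by a server that stores the requested file. The nearest such server is the cheapest choice, but always taking it loads the servers unevenly. Jafari Siavoshani, Pourmiri and Shariatpanahi \cite{JPS,PJS} modelled this conflict by a torus of $n$ servers with randomly filled caches, and analyzed a single block of $n$ requests.

A placement is usually kept for many more than $n$ requests, and this changes the problem. A server that happens to hold locally scarce files attracts too many requests in every block. Its excess has to be sent elsewhere for as long as the placement is in use. We ask what this permanent correction costs, and how the cost depends on the cache size.

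There is a natural guess. Each file poses a planar transport problem, from uniform demand to a random set of replicas. By the theorem of Ajtai, Koml\'os and Tusn\'ady \cite{AKT}, sharing uniform demand equally among $k$ random points costs a factor $\Theta(\sqrt{\log k})$ more than sending it to the nearest point. One might expect the same factor here.

We show that such a logarithm is present with one file per server and absent with two. The replicas of a file are irregularly placed, but the servers are not, so a region that is short of one file has a surplus of others. A server with two files can shift its capacity from one to the other without moving any data. These local exchanges turn out to be enough to avoid long-distance transport.

\subsection{Problem Setting and Our Contributions}
We use the model of \cite{JPS}, with $m$ requests in place of $n$. Each server fills $M$ slots independently from a library of $K$ files with popularity profile $\mathcal P=\{p_1,\dots,p_K\}$. The communication cost $C$ is the expected number of hops per request, and $\CI$ is its value under the nearest replica strategy. The \emph{gap} is the maximum load minus the average load.

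In the \emph{standard regime}, $\mathcal P$ is uniform and both $K/M^2$ and $nM/K$ are at least $n^\kappa$ for a constant $\kappa>0$. This includes the two limited-memory regimes in the theorems of \cite{JPS}, namely $K=n^{1-\eps}$ with $M=\Theta(1)$, and $K=n$ with $M=n^\alpha$, $0<\alpha<1/2$.

As a baseline we take $M=1$ in the standard regime (Theorem~\ref{thm:one}). An expected maximum load of $(1+\eps)m/n$ then requires $\eps=\Omega(\sqrt{K/n})$ and $C=\Omega(\sqrt{\log(1/\eps)})\,\CI$. The cost bound is tight for $\eps\ge\sqrt{K/n}\log n$ and large $m$.

Next, let $M\ge2$ and let $\mathcal P$ be any profile for which $nM\min_jp_j$ is at least a large constant times $\log(nK)$ (Theorem~\ref{thm:two}). With high probability, requests can be routed so that all servers have \emph{exactly} the same request rate. The expected cost is $O(\rho)$, where $\rho=\sum_j\sqrt{p_j/M}$. This is the order of $\CI$ in the uniform and Zipf cases computed in \cite{JPS}. Moreover, for $n\le m\le n^{O(1)}$, an online strategy achieves maximum load $\lceil m/n\rceil+1$ with high probability, at cost $O(\rho+\sqrt{\log n})$.

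Our main result determines the trade-off among the three quantities (Theorem~\ref{thm:main}). In the standard regime, for $M\ge2$, $G\ge2$, and $m\le n^{O(1)}$ at least a large constant times $G^2n$, the least cost of keeping the gap at most $G$ at all times, with high probability, is
\[
\left(1+\Theta\left(\frac1M+\frac1{G^2}\right)\right)\CI .
\]
The term $1/M$ pays for the randomness of the placement, and the term $1/G^2$ for that of the requests.

For comparison, with $m=K=n$ and $M=n^\alpha$, the two choices strategy of \cite{JPS} is shown there to have maximum load $\Theta(\log\log n)$ at cost $\Theta(\log n)\,\CI$. Our upper bounds also hold at $m=n$. They give maximum load $2$ at cost $O(\CI)$, or $O(\log\log n)$ at cost $(1+o(1))\CI$. These strategies are centralized, whereas that of \cite{JPS} queries only two servers. A rule that needs no central computation, with a weaker load guarantee, is given in Section~\ref{sec:disc}.

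\subsection{Related Work}
The closest work after \cite{JPS} is \cite{coded}. It splits files into $\Theta(\log n)$ coded chunks and obtains maximum load $O(1)$ for $n$ requests, at a cost of order $\CI$ under uniform popularity. The case $m\gg n$ is set aside there, on the grounds that fluctuations become negligible. Our results show that, without coding, the fluctuations of the placement remain significant. Other related work falls into two groups.

\emph{Load Balancing} vs.\ \emph{Communication Cost} has been studied when every server can answer every request. Proximity-constrained choices appear in \cite{KP,Pan,BF}, and the unconstrained heavily loaded case in \cite{BCSV,BKSS}. In particular, \cite{BKSS} attains maximum load $\lceil m/n\rceil+1$. Kanoria \cite{Kan} treats static and online spatial matching with one type of supply. In the plane he determines the order of the static cost for linear and for polynomially smaller excess supply. Theorem~\ref{thm:one} is a counterpart of that result which also covers the range in between.

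\emph{Load Balancing} vs.\ \emph{Limited Compatibility} has been studied without distances. There, sparse compatibility graphs are known to give much of the benefit of complete ones \cite{Haj,JG}. We are not aware of an earlier result in which such flexibility removes the logarithm of \cite{AKT}.

We borrow several techniques. Our online strategy solves a transport problem before each request, so that the chosen server has a prescribed distribution. This is the idea of the \textsc{Fair-Bias} algorithm of Gupta et al.\ \cite{GGPW}. Keeping a negative term inside a symmetrized supremum follows the offset Rademacher method \cite{LRS}, and our nonlinear Cheeger argument follows Matou\v{s}ek \cite{Mat}. The $1/G^2$ term is analogous to the power--delay law of Berry and Gallager \cite{BG} for a single queue.

Section~\ref{sec:set} fixes the notation. Sections~\ref{sec:one} and~\ref{sec:two} treat one and several files per server, Section~\ref{sec:main} proves the trade-off, and Section~\ref{sec:disc} concludes. The standard inequalities that we use are stated in the Appendix.

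\section{Notation and Problem Setting}\label{sec:set}

\subsection{Notation}
The servers form the $N\times N$ torus $V$, with $n=N^2$, graph distance $d$ and balls $B_r(u)$. We assume that $N$ is a large power of two, so that $V$ splits recursively into \emph{dyadic squares}. The uniform distribution on $V$ is $\mu$. For a signed measure $\xi$ we write $\xi(Q)=\sum_{v\in Q}\xi(v)$ and $\xi(f)=\sum_v\xi(v)f(v)$. The transport distance from $\mu$ to a distribution $\nu$ is
\[
W(\nu)=\sup\{\mu(f)-\nu(f): f\text{ is $1$-Lipschitz}\}\le N.
\]

An event holds \emph{with high probability} (w.h.p.) if it fails with probability $n^{-\Omega(1)}$, and \emph{with overwhelming probability} (w.o.p.) if it fails with probability $n^{-\omega(1)}$. Failures of the second kind change the expectations below by $n^{-\omega(1)}$, and we omit such terms. The letter $c$ denotes a positive constant that may change between occurrences.

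\subsection{Problem Setting}
Each server has $M\le K$ slots, and all slots are filled independently according to $\mathcal P$. The servers that hold file $j$ are its \emph{replicas}, and form the set $S_j$. Then $m$ independent requests arrive. A request $(u,j)$ has a uniform origin $u$ and an independent file $j\sim\mathcal P$, and must be assigned to a server in $S_j$. If $S_j$ is empty, it is charged $N$ hops and counted at its origin. Strategies know the placement and may be randomized. An \emph{online} strategy assigns each request before seeing the next.

\begin{definition}[Cost and Gap]
The cost $C$ of a strategy is the average distance from origin to assigned server, in expectation over all randomness. Let $T_v(t)$ be the load of $v$ after $t$ requests, and let $L_t=\max_vT_v(t)$. The strategy \emph{keeps gap $G$} if w.h.p.\ $L_t\le t/n+G$ for all $t\le m$.
\end{definition}

Put $\rho=\sum_j\sqrt{p_j/M}$, $p_{\min}=\min_jp_j$ and $R=nMp_{\min}$. In the standard regime,
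\[
\rho^2=K/M\ge Mn^\kappa,\qquad N\ge\rho n^{\kappa/2},\qquad K\le n^2 .
\]
In this regime a server holds a given file with probability $q=(1+o(1))/\rho^2$, and $\CI=\Theta(\rho)$ by \cite[Theorem 3]{JPS}. Constants may depend on $\kappa$.

\begin{definition}[Routing Table]
A \emph{table} is a distribution $\pi$ on triples $(u,j,v)$ with $v\in S_j$, under which $(u,j)$ has probability $p_j/n$. Its \emph{cost} is $\E_\pi d(u,v)$ and its \emph{profile} is the distribution of $v$. Let $\Phi(\nu)$ be the least cost of a table with profile $\nu$, or $\infty$ if there is none, and let $\Phi^*(\nu)=\min\{\Phi(\nu),N\}$.
\end{definition}

For a tuple $f=(f_1,\dots,f_K)$ of functions on $V$, put $\bar f=\sum_jp_jf_j$ and $\hat f(v)=\max\{f_j(v):v\in S_j\}$. Then
\begin{equation}\label{eq:dual}
\Phi(\nu)=\sup\{F_\nu(f):\text{every $f_j$ is $1$-Lipschitz}\},\qquad F_\nu(f)=\mu(\bar f)-\nu(\hat f).
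\end{equation}
Indeed, the dual linear program maximizes $\mu(\bar f)-\nu(\phi)$ subject to $f_j(u)\le d(u,v)+\phi(v)$ for $v\in S_j$. We may raise $f_j$ to the $1$-Lipschitz function $\min_{v\in S_j}(d(\cdot,v)+\phi(v))$, and then lower $\phi$ to $\hat f$. If some $S_j$ is empty, both sides of \eqref{eq:dual} are infinite.

We need two standard tools of matching theory. The second is a discrete form of the estimate in \cite{AST}.

\begin{lemma}\label{lem:tools}
(a) A $2$-Lipschitz function $f\ge0$ equals $\sum_Qa_Q\one_Q$, summed over dyadic squares, where $a_V=\min f$ and $0\le a_Q\le8s$ for each $Q\neq V$ of side $s$. On a dyadic square $B$, the terms whose side is at least that of $B$ add up to $\min_Bf$.

(b) Let $\xi(v)$ be independent centered variables of variance at most $\sigma^2$ on a $k\times k$ grid, $k\ge2$. Then $\E\sup_fk^{-2}\xi(f)=O(\sigma\sqrt{\log k})$, where $f$ ranges over $1$-Lipschitz functions of sum zero.
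\end{lemma}

\begin{proof}
For (a), let $a_Q$ be the minimum of $f$ on $Q$ minus its minimum on the parent of $Q$. For (b), let $\mathcal L$ be the Laplacian of the grid and $\mathcal L^+$ its pseudoinverse. Then $\xi(f)^2\le\langle\xi,\mathcal L^+\xi\rangle\langle f,\mathcal Lf\rangle$ and $\langle f,\mathcal Lf\rangle\le2k^2$. The eigenvalues of $\mathcal L$ are $\Theta((i^2+j^2)/k^2)$ for $0\le i,j<k$. Hence $\E\langle\xi,\mathcal L^+\xi\rangle\le\sigma^2\operatorname{tr}\mathcal L^+=O(\sigma^2k^2\log k)$.
\end{proof}

In particular, let $\nu$ be proportional to i.i.d.\ weights $x_v\in[0,4]$ with mean $\Omega(1)$ and variance at most $\chi^2$, and set $\nu=\mu$ if all weights vanish. The total weight is $\Omega(n)$ w.o.p., so
\begin{equation}\label{eq:iid}
\max_v\nu(v)=O(1/n)\ \text{ w.o.p.},\qquad \E W(\nu)=O(\chi\sqrt{\log n}).
\end{equation}

\section{One File per Server}\label{sec:one}
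When $M=1$ the files do not interact, and the following theorem applies to each of them.

\begin{thm}[\cite{AKT}]\label{thm:akt}
The expected transport distance between the uniform distribution on the unit square and the empirical distribution of $k\ge2$ independent uniform points is $\Theta(\sqrt{(\log k)/k})$.
\end{thm}

\begin{thm}\label{thm:one}
Consider the standard regime with $M=1$, and let $0<\eps\le1/2$.
\begin{itemize}
\item[(a)] If a strategy, online or not, has $\E L_m\le(1+\eps)m/n$, then $\eps=\Omega(\sqrt{K/n})$ and $C=\Omega(\sqrt{K\log(1/\eps)})$.
\item[(b)] If $\eps\ge\sqrt{K/n}\log n$ and $m\ge n\eps^{-2}\log^2n$, then some online strategy has $\E L_m\le(1+\eps)m/n$ and $C=O(\sqrt{K\log(1/\eps)})$.
\end{itemize}
\end{thm}

\begin{proof}
\textbf{Lower Bound --} W.o.p.\ every file is cached. Given the placement, let $\pi(u,j,v)$ be the expected fraction of requests that equal $(u,j)$ and are served by $v$. This is a table. Its profile satisfies $\nu(v)\le\E[L_m\mid\text{placement}]/m$, so $\E\|\nu-\mu\|_1\le2\eps$. The sets $S_j$ partition $V$ and $\nu(S_j)=1/K$. Hence
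\[
2\eps\ge\sum_j\E\big|1/K-|S_j|/n\big|=\Omega(\sqrt{K/n}).
\]

Since $C\ge\CI=\Omega(\sqrt K)$, we may assume that $\eps$ is below a small constant. Let $s$ be the largest power of two not exceeding $\min\{\sqrt K/\eps,K,N/2\}$. As $1/\eps=O(\sqrt n)$, we have $\log(s^2/K)=\Omega(\log(1/\eps))$.

Partition $V$ into squares of side $s$, with a uniformly random shift. For a square $B$, let $k_{B,j}=|B\cap S_j|$, and let $W_{B,j}$ be the transport distance between the uniform distributions on $B$ and on $B\cap S_j$, or zero if the latter set is empty. On each $B$ choose $f_j$ to be $1$-Lipschitz, with sum $0$ over $B$ and sum $-k_{B,j}W_{B,j}$ over $B\cap S_j$. Then $|f_j|\le2s$, and
\[
\E_\pi[f_j(u)-f_j(v)]\ge\frac1n\sum_{B,j}k_{B,j}W_{B,j}-2s\|\nu-\mu\|_1 .
\]
The difference $f_j(u)-f_j(v)$ is at most $d(u,v)$ within a square, and at most $4s$ otherwise. The shift separates $u$ and $v$ with probability at most $d(u,v)/s$. Taking expectations gives
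\begin{equation}\label{eq:onelow}
5C\ge\frac K{s^2}\,\E[k_{B,j}W_{B,j}]-4s\eps .
\end{equation}

With probability at least $1/2$, the count $k=k_{B,j}$ is within a factor $2$ of $s^2/K$. Given $k$, the set $B\cap S_j$ can be generated by rounding $k$ independent continuous uniform points to the lattice and redrawing collisions. This moves a point by $O(1+k/s)=O(1)$ on average, because $s\le K$. By Theorem~\ref{thm:akt}, the first term on the right of \eqref{eq:onelow} is $\Omega(\sqrt{K\log(s^2/K)})$. It dominates $4s\eps\le4\sqrt K$.

\textbf{Upper Bound --} We bound the cost of the best table with profile at most $(1+\eps')/n$, where $\eps'=\eps/3$. Routing every request independently by this table gives the load bound, by Bernstein's inequality. By duality as in \eqref{eq:dual}, the cost is the average over $j$ of
\[
\sup\Big\{\frac1n\sum_v(\xi(v)-\eps')f(v): f\ge0\text{ is $1$-Lipschitz}\Big\},\qquad \xi=(1+\eps')(1-K\one_{S_j}).
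\]
The $\xi(v)$ are independent and centered, with $\E|\xi(v)|=O(1)$ and $\E\xi(v)^2=O(K)$.

Let $s$ and $s'$ be the largest powers of two not exceeding $\sqrt K/\eps$ and $\sqrt K$, and apply Lemma~\ref{lem:tools}(a). The term $Q=V$ is nonpositive w.o.p., by the assumption on $\eps$. Since $(x-a)_+\le x^2/(4a)$, we have $\E(\xi(Q)-\eps'|Q|)_+=O(K/\eps)$. So the other squares of side at least $s$ contribute $O(K/(\eps s))=O(\sqrt K)$.

On each square $B$ of side $s$ there remains the function $f-\min_Bf\in[0,2s]$, for which we discard the term $-\eps'$. Replacing it on each subsquare of side $s'$ by its value at the lower left corner costs $O(s')$ in expectation. Removing its mean costs $O(\E|\xi(B)|/s)=O(\sqrt K)$. The averages of $\xi$ over the subsquares have variance $O(1)$, so Lemma~\ref{lem:tools}(b) bounds the rest by $O(s'\sqrt{\log(s/s')})$.
\end{proof}

\section{The Power of Two Files}\label{sec:two}
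With $M=2$, the replicas of a given file are as irregular as before. The files now interact, however, because they share the capacity of their servers.

\begin{question}
How large must the caches be before both obstacles of Theorem~\ref{thm:one} disappear?
\end{question}

\begin{thm}\label{thm:two}
For every $a\ge1$ there is a constant $c_0$ such that the following hold whenever $M\ge2$ and $\mathcal P$ satisfies $R\ge c_0\log(nK)$.
\begin{itemize}
\item[(a)] W.h.p.\ there is a table with profile exactly $\mu$, and $\E\Phi^*(\mu)=O(\rho)$.
\item[(b)] For $n\le m\le n^a$, there is an online strategy with $C=O(\rho+\sqrt{\log n})$ under which w.h.p.\ $L_t\le\lceil t/n\rceil+1$ for all $t\le m$.
\end{itemize}
\end{thm}

\begin{remark}
The term $+1$ cannot be removed online if $M\max_jp_j\le1/2$. To have $L_n=1$, the $n$-th request must ask for a file held by the only unused server.
\end{remark}

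The proof rests on the next lemma, which realizes any prescribed profile of bounded density. Its second part is needed in Section~\ref{sec:main}. Call $f$ \emph{flat} if every $f_j$ is $1$-Lipschitz and $|f_i-f_j|\le144\rho M^2$ for all $i,j$. Let $\Phi^\flat(\nu)$ be the supremum of $F_\nu$ over flat tuples.

\begin{lemma}\label{lem:key}
Fix $A,a\ge2$. Let $M\ge2$ and $R\ge c_0\log(nK)$, with $c_0=c_0(A,a)$ large, and let $\nu$ be a fixed distribution with $\max_v\nu(v)\le A/n$.
\begin{itemize}
\item[(a)] $\Pr[\Phi(\nu)=\infty]\le n^{-a}$ and $\E\Phi^*(\nu)\le W(\nu)+O(\rho)$.
\item[(b)] If $\mathcal P$ is uniform, then $\E(\Phi^*(\nu)-\Phi^\flat(\nu))_+=O(W(\nu)+\rho/M)$.
\end{itemize}
\end{lemma}

\begin{proof}
The maximum in $\hat f$ exceeds the average $\bar f$, in expectation, wherever the functions $f_j$ disagree. We show that this excess absorbs the fluctuations of the placement at large scales. Put
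\[
\Psi(g)=\nu(\bar g-\hat g),\qquad\|g\|=\sum_jp_j\nu(|g_j|),\qquad D=(nK)^{a+2}.
\]
Let $\mathcal G$ be the set of tuples of $2$-Lipschitz functions with $|g_j|\le D$ such that, for every $v$, zero is a median of $g_j(v)$ under $j\sim\mathcal P$. For $\tau\ge0$ let $g^\tau_j=\operatorname{sign}(g_j)(|g_j|-\tau)_+$. Note that $g\in\mathcal G$ implies $g^\tau\in\mathcal G$. For $\eta\ge0$ define
\[
Z(\tau,\eta)=\sup_{g\in\mathcal G}\left[\Psi(g^\tau)+\tfrac14\|g^\tau\|-\eta\|g\|\right]\ge0 .
\]

\textbf{Step 1: Separating the files --} Form $\lfloor M/2\rfloor$ disjoint pairs of slots at each server. Pair $i$ sits at $v_i$, holds files $\alpha_i$ and $\beta_i$, and gets weight $w_i=\nu(v_i)/\lfloor M/2\rfloor$. All weights are at most $w:=3A/(nM)$. Let $X_i=g^\tau_{\alpha_i}(v_i)$, $X_i'=g^\tau_{\beta_i}(v_i)$ and
\[
H_i=\max\{X_i,X_i'\}=\tfrac12(X_i+X_i')+\tfrac12|X_i-X_i'|.
\]
Then $\nu(\widehat{g^\tau})\ge\sum_iw_iH_i$. A median minimizes the mean absolute deviation, so $\E H_i\ge\E X_i+\frac12\E|X_i|$. With $P(g)=\frac14\|g^\tau\|+\eta\|g\|$, this gives
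\[
Z(\tau,\eta)\le\sup_g\Big[\sum_iw_i(\E H_i-H_i)-P(g)\Big].
\]
Let $\sigma_i$ be independent uniform signs. We claim that
\[
\E Z(\tau,\eta)\le2\,\E\sup_g\Big[\sum_iw_i\sigma_iH_i-\tfrac12P(g)\Big]\le4\,\E\sup_g\Big[\sum_iw_i\sigma_iX_i-\tfrac14P(g)\Big].
\]
The first inequality is symmetrization with an independent copy of the placement, each copy receiving half of $P$. For the second, separate the two terms of $H_i$, giving each $P/4$, and remove the absolute value by the contraction inequality. By convexity, each supremum involving $\frac12(X_i\pm X_i')$ is at most the average of those involving $X_i$ and $\pm X_i'$, and these have the same distribution.

Define the measures $\xi_j=\sum_{i:\alpha_i=j}w_i\sigma_i\delta_{v_i}$ and $\zeta_j=\sum_{i:\alpha_i=j}w_i\delta_{v_i}$. Drop the median constraint, and split each $g_j$ into its positive and negative parts. Since $\xi_j$ is symmetric,
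\begin{equation}\label{eq:split}
\E Z(\tau,\eta)\le8\sum_j\E\sup_\gamma\Big[\Big(\xi_j-\frac{p_j}{16}\nu\Big)\big((\gamma-\tau)_+\big)-\frac{\eta p_j}4\nu(\gamma)\Big],
\end{equation}
where $\gamma:V\to[0,D]$ is $2$-Lipschitz.

\textbf{Step 2: Summing over scales --} For a dyadic square $Q$ put
\[
Y_{j,Q}=\big(\xi_j(Q)-p_j\nu(Q)/16\big)_+,\qquad Y'_{j,Q}=\big(\zeta_j(Q)-2p_j\nu(Q)\big)_+ .
\]
Both have expectation at most $\E\zeta_j(Q)=p_j\nu(Q)$. The sums $\xi_j(Q)$ and $\zeta_j(Q)$ have terms bounded by $w$ and variance at most $wp_j\nu(Q)$. Integrating Bernstein's inequality gives
\begin{equation}\label{eq:bern}
\E Y_{j,Q}+\E Y'_{j,Q}=O\big(we^{-cp_j\nu(Q)/w}\big).
\end{equation}
As $p_j/w\ge R/(3A)$, a large $c_0$ makes $D\sum_j\E(Y_{j,V}+Y'_{j,V})\le K^{-2}\le\rho/M$. This accounts for all terms with $Q=V$ below.

First take $\tau=\eta=0$. There are $n/s^2$ squares of side $s$, so Lemma~\ref{lem:tools}(a), \eqref{eq:split} and \eqref{eq:bern} give, for $Z_0=Z(0,0)$,
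\begin{equation}\label{eq:Z0}
\E Z_0=O\Big(\frac\rho M+\sum_j\ \sum_{s=1,2,4,\dots}s\min\Big\{p_j,\frac1{Ms^2}\Big\}\Big)=O(\rho).
\end{equation}

Next let $\mathcal P$ be uniform. Let $s_0$ be the least power of two that is at least $\min\{\rho M,N\}$, and take $\tau=36s_0M$ and $\eta=1/M$. Apply Lemma~\ref{lem:tools}(a) to $(\gamma-\tau)_+$. On a square $B$ of side $s_0$, the terms of smaller side add up to a function with values in $[0,4s_0]$. It vanishes unless $\min_B\gamma\ge\tau-4s_0\ge32s_0M$. Together with the last term of \eqref{eq:split} on $B$, these terms therefore contribute at most $4s_0Y'_{j,B}$. A square $Q\ne V$ of side $s\ge s_0$ contributes at most $8sY_{j,Q}$. Hence $Z_1=Z(\tau,1/M)$ satisfies
\begin{equation}\label{eq:Z1}
\E Z_1=O\Big(\frac\rho M+K\sum_{s_0\le s<N}\frac1{Ms}\Big)=O(\rho/M),
\end{equation}
where $s$ runs over powers of two.

\textbf{Step 3: Returning to the dual program --} Let $\mathcal E$ be the event $Z_0\le Dp_{\min}/16$. We have $\rho\le\sqrt K$ and $1/p_{\min}\le nK$. By \eqref{eq:Z0} and Markov's inequality, $\mathcal E$ fails with probability at most $(nK)^{-a}$. Its failure contributes at most $\rho/M$ to $\E\Phi^*(\nu)$.

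Assume $\mathcal E$, and take $f$ in \eqref{eq:dual} with $F_\nu(f)\ge0$. Let $f_0(v)$ be the lower median of $f_j(v)$ under $\mathcal P$. This function is $1$-Lipschitz. Put $g_j=f_j-f_0$. Subtracting a common function does not change $\Psi$, so
\[
0\le F_\nu(f)\le W(\nu)+\Psi(g).
\]
We claim that $g\in\mathcal G$. Otherwise, scale $g$ down to $g'\in\mathcal G$ with $\max|g'|=D$. Some $|g'_j|$ is then at least $D-2N\ge D/2$ everywhere, and $\Psi(g')\ge-N$. Thus $Z_0\ge Dp_{\min}/8-N$, contradicting $\mathcal E$. It follows that
\[
F_\nu(f)\le W(\nu)+Z_0,\qquad\|g\|\le4(W(\nu)+Z_0).
\]
The first inequality proves (a).

For (b), note that $f_j-g_j^\tau$ is $f_j$ clipped to $[f_0-\tau,f_0+\tau]$, so $f-g^\tau$ is flat. At each $v$, both $f_j-g^\tau_j$ and $g^\tau_j$ are nondecreasing in $f_j(v)$, so their maxima over the cache of $v$ add up. Therefore
\[
F_\nu(f)=F_\nu(f-g^\tau)+F_\nu(g^\tau)\le\Phi^\flat(\nu)+2W(\nu)+Z_1+\|g\|/M,
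\]
and (b) follows from \eqref{eq:Z0} and \eqref{eq:Z1}.
\end{proof}

Lemma~\ref{lem:key} needs a profile that is independent of the placement, while a small gap needs a profile that reacts to the loads. The following strategy provides both. A \emph{clock} is a counting process $X(s)$, $s\ge0$, with $X(0)=0$. It ticks at a rate $x(s)\in[0,4]$ determined by $s$, its own past and a possibly random initial state.

\begin{definition}[Clock Strategy]
Give every server an independent copy of a clock, and let $\nu_s$ be proportional to the rates $x_v(s)$. For request $t$, simulate the time $s_t$ of the next tick, without deciding which clock ticks. Route the request by an optimal table with profile $\nu_{s_t}$, and let the clock of the chosen server tick. If there is no such table, use a nearest replica and draw the ticking clock from $\nu_{s_t}$ separately.
\end{definition}

\begin{lemma}\label{lem:clock}
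Let $n\le m\le n^a$. Suppose that for clocks independent of the placement, and uniformly in $s>0$,
\[
\E x(s)=\Omega(1),\qquad\Pr[\Phi(\nu_s)=\infty]=O(n^{-a-1}),\qquad\E\Phi^*(\nu_s)\le\CI+\Delta .
\]
Then the Clock Strategy has $C\le\CI+O(\Delta)$. Moreover, w.h.p.\ $s_m=O(m/n)$ and $T_v(t)=X_v(s_t)$ for all $v$ and all $t\le m$.
\end{lemma}

\begin{proof}
Request $t$ is independent of the past and of $s_t$, so in both cases the ticking clock has distribution $\nu_{s_t}$. Given any placement, the simulated clocks thus have the law of $n$ independent clocks.

For $S\ge1$, the count $X_v(S)$ has mean $\Omega(S)$ and second moment $O(S^2)$, so it is $\Omega(S)$ with probability $\Omega(1)$. By independence, $s_m\le S$ w.o.p.\ for some $S=O(m/n)$.

The total rate is at most $4n$. Hence, for a nonnegative function $\Gamma$ of the placement and the profile,
\[
\E\sum_{t:s_t\le S}\Gamma(\nu_{s_t})\le4n\int_0^S\E\Gamma(\nu_s)\,ds .
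\]
Taking $\Gamma=\one[\Phi=\infty]$ shows that all required tables exist with probability $1-O(1/n)$. Taking $\Gamma$ to be $\Phi^*$ minus the nearest replica cost of the placement bounds the total excess cost by $O(m\Delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Part (a) is Lemma~\ref{lem:key}(a) with $\nu=\mu$. It also gives $\CI=O(\rho)$.

For (b), let a clock tick at rate $4$ while its count is below $\lceil s\rceil$, and at rate $0$ otherwise. Then $\E x(s)\ge4e^{-4}$. By \eqref{eq:iid} and Lemma~\ref{lem:key}(a), applied conditionally on the rates, Lemma~\ref{lem:clock} holds with $\Delta=O(\rho+\sqrt{\log n})$.

At integer times, the lag $h_k=k-X(k)$ obeys $h_k=(h_{k-1}+1-\mathrm{Po}(4))_+$, where $\mathrm{Po}(4)$ is a fresh Poisson variable. Therefore
\[
\E e^{h_k}\le1+e^{1-4(1-1/e)}\,\E e^{h_{k-1}}\le1+\tfrac12\E e^{h_{k-1}},
\]
and $\E e^{h_k}\le2$. The $n$ lags sum to $n$ or more with probability at most $(2/e)^n$. So w.o.p.\ this happens for no $k=O(m/n)$. If $s_t\in(k,k+1]$, then $t>n(k-1)$, and all counts are at most $k+1\le\lceil t/n\rceil+1$.
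\end{proof}

\section{The Storage, Communication, and Gap Trade-off}\label{sec:main}
Theorem~\ref{thm:two} leaves a constant factor between the cost of balance and $\CI$. We now determine how it approaches $1$. Throughout this section we assume the standard regime and $M\ge2$, and we write $\lambda=\log n$.

\begin{thm}\label{thm:main}
Consider the standard regime with $M\ge2$. Fix $a\ge1$ and let $G\ge2$.
\begin{itemize}
\item[(a)] For $n\le m\le n^a$, an online strategy keeps gap $G$ with $C\le(1+O(1/M+1/G^2))\,\CI$.
\item[(b)] If $m$ is at least a sufficiently large constant times $G^2n$, then every strategy that keeps gap $G$, online or not, has $C\ge(1+\Omega(1/M+1/G^2))\,\CI$.
\end{itemize}
\end{thm}

For (a) we will use clocks whose rates are close to $1$, except that they occasionally stop. Fix a constant $0<\delta\le1/10$. Call i.i.d.\ weights $x_v$, independent of the placement, \emph{admissible} if
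\[
x_v\in\{0\}\cup[1-\delta,1+\delta]\qquad\text{and}\qquad\chi^2:=\E(x_v-1)^2\le\delta^2 .
\]
A server is \emph{open} if $x_v>0$. It is closed with probability $\beta\le\chi^2$. Let $\nu$ be proportional to $x$. Let $\pi_0$ be the table that splits each request equally among its nearest open replicas, and let $y/n$ be its profile. The imbalance to be corrected is $b=y-n\nu$. It sums to zero and vanishes on closed servers.

\begin{lemma}\label{lem:near}
For admissible weights, $\pi_0$ exists w.o.p., and the following hold.
\begin{itemize}
\item[(a)] The expected cost of $\pi_0$ is at most $\CI+O(\chi^2\rho)$.
\item[(b)] $\E b(v)^2=O(\chi^2+1/M)$ and $\E\big[|b(v)|\,\one[|b(v)|>10\delta]\big]=O(M^{-3})$.
\item[(c)] W.o.p.\ $|b(Q)|=O(s\lambda^4)$ for every dyadic square $Q$ of side $s\ge\rho/2$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), scan the servers in order of distance from the origin of the request. The first replica is closed with probability $\beta$. Given this, the first open replica has expected rank $O(\rho^2)$, and hence expected distance $O(\rho)$.

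Put $r=\rho\lambda$. W.o.p.\ every $(u,j)$ has an open replica within distance $r$, so we may let $y$ count only requests that travel at most $r$ hops. Then always $y(v)\le M|B_r|/K=O(\lambda^2)$, and by symmetry $\E y(v)=1-n^{-\omega(1)}$.

The sum $y(Q)$ depends on the caches and weights of $O(s^2\lambda^2)$ servers. Changing one server changes it by at most that server's old load plus its new load, which is $O(\lambda^2)$. By McDiarmid's inequality, $y(Q)=|Q|+O(s\lambda^4)$ w.o.p. The same inequality, applied to the sums of $x$ over $Q$ and $V$, gives $n\nu(Q)=|Q|+O(s\lambda)$. This proves (c).

For (b), fix $v$. Let $a_j$ be the number of origins in $B_r(v)$ that $v$ would serve for file $j$ if it were open and held $j$, with ties counted fractionally. The $a_j$ depend only on the other servers. If $v$ is open, then
\begin{equation}\label{eq:y}
y(v)=\frac1K\sum_{j:\,v\in S_j}a_j,\qquad\text{with conditional mean}\qquad\bar a=\frac qK\sum_ja_j .
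\end{equation}
The variable $\bar a$ has mean $\E y(v)/(1-\beta)$. It depends on $O(\rho^2\lambda^2)$ servers, each of which changes it by at most $2M|B_r|q/K=O(\lambda^2/\rho^2)$. Hence w.o.p.
\begin{equation}\label{eq:abar}
\bar a=1/(1-\beta)+O(\lambda^4/\rho).
\end{equation}

An origin $u$ contributes to $a_j$ only if no open replica is closer to it than $v$. This has probability at most $e^{-d(u,v)^2/(2\rho^2)}$. Expanding the sixth power and using the farthest of the six origins gives
\[
\E a_j^6\le\Big(\sum_ue^{-d(u,v)^2/(12\rho^2)}\Big)^6=O(\rho^{12}).
\]
Now expose the $M$ slots of $v$ one at a time. Replacing file $j$ by $j'$ in one slot changes $y(v)$ by at most $(a_j+a_{j'})/K$. So the martingale differences have $L^6$ norm $O(\rho^2/K)=O(1/M)$. By Burkholder's inequality, $\|y(v)-\bar a\|_6=O(M^{-1/2})$ given that $v$ is open.

Together with \eqref{eq:abar} and $\E(n\nu(v)-1)^2=O(\chi^2)$, this gives the first bound in (b). For the second, w.o.p.\ $|\bar a-1|\le\delta$ and $|n\nu(v)-1|\le4\delta$ for open $v$. Then $|b(v)|>10\delta$ implies $|y(v)-\bar a|>5\delta$ and $|b(v)|\le2|y(v)-\bar a|=O(|y(v)-\bar a|^6)$.
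\end{proof}

The next lemma says that the imbalance can be corrected at a cost \emph{quadratic} in its size. The reason is that requests near the boundary between two Voronoi cells can be diverted almost for free.

\begin{lemma}\label{lem:fine}
If the constant $\delta$ is small enough, then admissible weights satisfy $\E\Phi^*(\nu)\le\CI+O(\rho(\chi^2+1/M))$.
\end{lemma}

\begin{proof}
By \eqref{eq:iid}, $\E W(\nu)=O(\chi\sqrt\lambda)=O(\rho\chi^2+\lambda/\rho)$, and $\lambda/\rho\le\rho/M$. Lemma~\ref{lem:key}(a) therefore settles the case of bounded $M$, and we may assume that $M$ exceeds a large constant. By Lemma~\ref{lem:key}(b), it suffices to bound $F_\nu(f)$ uniformly over flat $f$. With $\phi=\hat f$ we have
\begin{equation}\label{eq:slack}
F_\nu(f)=\operatorname{cost}(\pi_0)+\frac1n\sum_vb(v)\phi(v)-\Sigma,\qquad\Sigma=\E_{\pi_0}\big[d(u,v)+\phi(v)-f_j(u)\big].
\end{equation}
We call the bracket the \emph{slack} of $(u,j,v)$. It is nonnegative.

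Let $\ell$ be the power of two in $(\rho/2,\rho]$. A \emph{cell} is a dyadic square of side $\ell$, and a \emph{window} $U$ is a union of two adjacent cells. Let $U^\circ$ be the set of its open servers, and let $U^+$ be the set of all servers within distance $6\ell$ of $U$. W.o.p.\ at least half of every cell is open. Since $f$ is flat, $\phi$ varies by $O(\rho M^2)$ on a window.

Define a multigraph on $U^\circ$ as follows. File $j$ gives the edge $\{v,v'\}$ if it occupies exactly two slots of $U^+$, and these belong to distinct servers $v,v'\in U^\circ$. Let $E_U$ be the set of edges. All degrees are at most $M$. Finally, put $\psi(z)=\min\{z^2,\ell|z|\}$.

\textbf{Step 1: Every edge creates slack --} Take an edge $\{v,v'\}$ of file $j$ with $z=\phi(v)-\phi(v')\ge0$. By symmetry let $v=(0,0)$ and $v'=(k,k')$, with $|k'|\le k\le2\ell$. Along each of the rows $0,\dots,\ell-1$, the detour $d(u,v')-d(u,v)$ is nonincreasing and changes by at most $2$ per step. It is nonnegative in column $0$ and nonpositive in column $k$.

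Start at the last column in $[0,k]$ where the detour is nonnegative, and move left. For $0\le i<\ell$, the origin $u$ reached after $i$ steps has detour in $[0,2i+1]$ and lies within $3\ell$ of $v$. No third replica is within $6\ell$ of $v$, so $\pi_0$ sends at least half of $(u,j)$ to $v$. Since $f_j(u)\le d(u,v')+\phi(v')$, the slack is at least $(z-2i-1)_+$.

We have $\sum_{i<\ell}(z-2i-1)_+\ge\psi(z)/16-1$, and each $(u,j)$ is used by $O(1)$ windows. Thus
\begin{equation}\label{eq:edges}
\Sigma\ge\frac{c\ell}{nK}\sum_U\sum_{\{v,v'\}\in E_U}\big(\psi(\phi(v)-\phi(v'))-16\big).
\end{equation}

\textbf{Step 2: The window graphs expand --} Put $k_0=\lceil\ell^2/M^3\rceil$. We claim that w.o.p., in every window, every $A\subset U^\circ$ with $k_0\le|A|\le|U^\circ|/2$ has $\Omega(M|A|)$ outgoing edges.

Condition on the set of open servers, and first expose the $O(K)$ slots of $U^+\setminus A$. At least $K/8$ of them belong to $U^\circ\setminus A$. So the number of files that occur exactly once among the exposed slots, and do so in $U^\circ\setminus A$, has mean $\Omega(K)$. By McDiarmid's inequality it is $\Omega(K)$ except with probability $e^{-\Omega(K)}$. Now expose the $M|A|\le K$ slots of $A$. In the same way, $\Omega(M|A|)$ of those files occur there exactly once, except with probability $e^{-\Omega(M|A|)}$. Each gives an outgoing edge.

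There are at most $(2eM^3)^k$ sets of size $k\ge k_0$. For large $M$, the union bound gives failure probability $e^{-\Omega(Mk_0)}$ per window. The claim follows because $Mk_0\ge\max\{M,\ell^2/M^2\}\ge\ell^{2/3}$.

Let $\phi_U$ be a median of $\phi$ on $U^\circ$. Let $\phi'$ be $\phi-\phi_U$ clipped between its $k_0$-th smallest and $k_0$-th largest values on $U^\circ$, and put $\tilde\psi(z)=\operatorname{sign}(z)\psi(z)$. For $z\ge0$, the claim applies to each of the sets $\{\tilde\psi(\phi')>z\}$ and $\{\tilde\psi(\phi')<-z\}$ that is nonempty. Integrating over $z$ yields
\[
cM\sum_{v\in U^\circ}\psi(\phi'(v))\le\sum_{\{v,v'\}\in E_U}\big|\tilde\psi(\phi'(v))-\tilde\psi(\phi'(v'))\big| .
\]
For $0<\theta<1$, considering whether or not $|z-z'|\le\theta|z|$ gives
\[
|\tilde\psi(z)-\tilde\psi(z')|\le2|z-z'|\min\{|z|+|z-z'|,\ell\}\le2\theta\psi(z)+(2+2/\theta)\psi(z-z').
\]
Degrees are at most $M$, so for a small constant $\theta$ the first term is absorbed by the left side. Clipping does not increase differences, and it affects fewer than $2\ell^2/M^3$ servers. Each of these has $\psi(\phi(v)-\phi_U)=O(\ell^2M^2)$. Hence
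\[
\sum_{v\in U^\circ}\psi(\phi(v)-\phi_U)\le O\Big(\frac1M\Big)\sum_{\{v,v'\}\in E_U}\psi(\phi(v)-\phi(v'))+O\Big(\frac{\ell^4}M\Big).
\]
There are $2n/\ell^2$ windows and $O(nM)$ edges, and $K=\Theta(M\ell^2)$. So \eqref{eq:edges} becomes
\begin{equation}\label{eq:coercive}
\Sigma\ge\frac{c_1}{n\ell}\sum_U\sum_{v\in U^\circ}\psi(\phi(v)-\phi_U)-O(\rho/M),
\end{equation}
where $c_1>0$ does not depend on $\delta$. We fix $\delta=\min\{c_1/20,1/10\}$.

\textbf{Step 3: Dividing the imbalance among windows --} We claim that w.o.p.\ $b=\sum_Ub_U$, where $b_U$ is supported on $U^\circ$, sums to zero, and satisfies
\begin{equation}\label{eq:bU}
|b_U(v)|\le|b(v)|+O(\lambda^5/\ell).
\end{equation}
Let $b^{(s)}$ be obtained by averaging $b$ over each dyadic square of side $s$, so that $b^{(N)}=0$. Let $\ell\le s<N$. On a square of side $2s$, the function $b^{(s)}-b^{(2s)}$ is constant on each quarter, sums to zero, and is $O(\lambda^4/s)$ by Lemma~\ref{lem:near}(c). It is therefore a combination of three differences of indicators of adjacent quarters, with coefficients $O(\lambda^4/s)$. Each difference telescopes along rows or columns of cells, with coefficients at most $s/\ell$. Summing over $s$ gives
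\[
b^{(\ell)}=\sum_{U=Q\cup Q'}\theta_U(\one_Q-\one_{Q'}),\qquad|\theta_U|=O(\lambda^5/\ell).
\]
For a cell $Q$, let $e_Q\le2$ spread mass $|Q|$ evenly over its open servers. Then
\[
b=\sum_Q\Big(b\one_Q-\frac{b(Q)}{|Q|}e_Q\Big)+\sum_{U=Q\cup Q'}\theta_U(e_Q-e_{Q'}).
\]
Attaching the term of each cell to one window that contains it proves the claim.

\textbf{Step 4: Conclusion --} As $b_U$ sums to zero,
\[
\sum_vb(v)\phi(v)=\sum_U\sum_{v\in U^\circ}b_U(v)(\phi(v)-\phi_U).
\]
For $|z|=O(\rho M^2)$ we have
\[
b_U(v)z-\frac{c_1}\ell\psi(z)\le\frac{\ell\,b_U(v)^2}{4c_1}+O(\rho M^2)\,|b_U(v)|\,\one[|b_U(v)|>c_1].
\]
The right side does not depend on $f$. By \eqref{eq:bU}, $|b_U(v)|>c_1$ implies $|b(v)|>10\delta$ and $|b_U(v)|\le2|b(v)|$. Also $\lambda^{10}/\ell^2\le1/M$. So by Lemma~\ref{lem:near}(b), the right side has expectation $O(\rho(\chi^2+1/M))$. Every server lies in four windows. The lemma now follows from \eqref{eq:slack}, \eqref{eq:coercive} and Lemma~\ref{lem:near}(a).
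\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Upper Bound --} Theorem~\ref{thm:two}(b) keeps gap $2$ at cost $O(\CI)$, which settles the case of bounded $G$. For large $G$ we design a clock with $\chi^2=O(1/G^2)$.

Let $h_0=6/\delta$, and let $G'\ge h_0$ be a parameter. Let $J$ be the probability density proportional to $h^2e^{-h/G'}$ on $[h_0,\infty)$, and put $\tilde J(h)=\int_h^{h+1}J$. A clock has a \emph{credit} $h(s)=h(0)+s-X(s)$. It ticks at rate $J(h)/\tilde J(h)$ when $h\ge h_0$, and stops when $h<h_0$. For $h\ge h_0$, the logarithm of the rate is at most $2/h+1/G'\le\delta/2$ in absolute value. So the rate lies in $[1-\delta,1+\delta]$.

The density $\tilde J$ is stationary for the credit, because it solves the forward equation $\tilde J'(h)=J(h+1)-J(h)$. It is the density of $Y$ minus an independent uniform variable on $[0,1]$, where $Y\sim J$. Under this law the rate differs from $1$ by $O(1/Y+1/G')$. This includes the stopped case, in which $Y<h_0+1$. Since $\E Y^{-2}=O(1/G'^2)$, the stationary law satisfies
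\begin{equation}\label{eq:stat}
\E(x-1)^2=O(1/G'^2),\qquad\E e^{h/(2G')}=O(1).
\end{equation}

Draw $h(0)$ from $\tilde J$ conditioned on $h(0)\le2G'$, an event of probability $\Omega(1)$. At every time, the density of $h(s)$ is then at most a constant times $\tilde J$, so \eqref{eq:stat} persists. For large $G'$ the rates are thus admissible. Lemmas~\ref{lem:key}(a), \ref{lem:clock} and~\ref{lem:fine} give $C\le\CI+O(\rho(1/M+1/G'^2))$.

Credits stay positive, so $X_v(s)\le s+2G'$. By \eqref{eq:stat} and independence, there is a constant $c_2$ such that w.o.p.\ $\sum_vh_v(k)\le c_2G'n$ at all integer times $k=O(m/n)$. If $s_t\in(k,k+1]$, then $t/n\ge k-c_2G'$, and so $L_t\le t/n+(c_2+3)G'$. Take $G'=G/(c_2+3)$.

\textbf{Lower Bound --} We show that many requests must leave their nearest replica, and that few can do so cheaply. Take $x\equiv1$ in Lemma~\ref{lem:near}. We first prove that
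\begin{equation}\label{eq:anti}
\E|y(v)-1|=\Omega(1/\sqrt M).
\end{equation}
Condition on all caches except that of $v$. By \eqref{eq:abar}, w.o.p.\ the average of the $a_j$ is $(1+o(1))\rho^2$, so at least half of the files have $a_j\le3\rho^2$. The set $B_{8\rho}(v)\setminus\{v\}$ has $O(K)$ slots, so by McDiarmid's inequality it misses a constant fraction of the files w.o.p. These files have $a_j\ge|B_{4\rho}|\ge16\rho^2$.

Hence, for a uniform $j$, no interval of length $\rho^2$ contains $a_j$ with probability above $1-c$. The same holds for the sum of $a_j$ over the $M$ slots of $v$. By the Kolmogorov--Rogozin inequality, for this sum the probability is also $O(1/\sqrt M)$. So with probability $\Omega(1)$ the sum differs from $K$ by $\Omega(\sqrt M\rho^2)=\Omega(K/\sqrt M)$. By \eqref{eq:y}, the sum equals $Ky(v)$ unless $v$ holds a file twice, which has probability at most $M^2/K=o(1)$. This proves \eqref{eq:anti}.

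Designate a nearest replica for each request, breaking ties at random. Let $T=\lceil c_3G^2\rceil$ for a large constant $c_3$, and consider a block of $nT$ consecutive requests. Let $D_v$ be the number of them designated to $v$. Given the placement, $D_v$ is binomial with mean $Ty(v)$. Put $\sigma=\sqrt T+T/\sqrt M$. We claim that
\[
\E(D_v-T)^2=O(\sigma^2),\qquad\E|D_v-T|=\Omega(\sigma).
\]
The first bound follows from Lemma~\ref{lem:near}(b). In the second, the term $T/\sqrt M$ comes from \eqref{eq:anti} and Jensen's inequality. For the term $\sqrt T$, either $y(v)\in[1/2,2]$ and every value of $D_v$ has probability $O(1/\sqrt T)$, or the conditional mean differs from $T$ by at least $T/2$.

When the gap is kept, $\sum_v|T_v(t)-t/n|\le2Gn$ at both ends of the block. The numbers $A_v$ of requests actually served in the block then satisfy $\sum_v|A_v-T|\le4Gn$. By the Cauchy--Schwarz inequality, the event that the gap is not kept contributes $o(\sigma)$ to $\E|D_v-T|$. At least $\frac12\sum_v|D_v-A_v|$ requests are diverted from their designated replica. For large $c_3$, their expected fraction $\theta$ in the block therefore satisfies
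\[
\theta=\Omega(\sigma/T)=\Omega(1/G+1/\sqrt M).
\]

Finally, let $1\le\tau\le\rho$, and scan the servers in order of distance from the origin of a request. If the first replica is at distance $k$, then $O((k+\tau)\tau)$ later servers lie within distance $k+\tau$. Each is a replica with probability $q$, and $\E k=O(\rho)$. So a request has an alternative with detour at most $\tau$ with probability $O(\tau/\rho)$. Choose $\tau=c\theta\rho$ so that this probability is at most $\theta/2$. We have $\tau\ge1$ because $\rho/\sqrt M\to\infty$. The expected excess cost per request in the block is then at least $\tau\theta/2=\Omega(\rho\theta^2)$. Disjoint blocks cover at least half of the $m$ requests, which proves (b).
\end{proof}

\section{Discussion and Concluding Remarks}\label{sec:disc}
The Clock Strategy solves a global linear program for every request. If a larger gap is acceptable, it is enough that a balanced table exists. Fix $\eta>0$, and send each request $(u,j)$ to the replica $v$ that minimizes $d(u,v)+\eta T_v$. Following the drift-plus-penalty method \cite{Neely}, put $\Lambda_t=\frac\eta2\sum_v(T_v(t)-t/n)^2$. Serving a request at $v$ increases $\Lambda_t$ by at most $\eta(T_v(t)-t/n)+\eta/2$. The first term has mean zero under a table with profile $\mu$. So, given the placement, the distance travelled plus the increase of $\Lambda_t$ has expectation at most $\Phi(\mu)+\eta/2$.

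In the standard regime with $M\ge2$, take $\eta=\rho/M$, sum over $t$, and apply Lemma~\ref{lem:fine} with $x\equiv1$. For every $m$, this rule has cost $(1+O(1/M))\CI$. On the high probability event $\Phi(\mu)<\infty$ we also get $\E\Lambda_m=O(m\eta)$, so the expected gap on this event is $O(\sqrt m)$. We do not know whether the trade-off of Theorem~\ref{thm:main} can be attained with a bounded number of load queries per request.

Some upper limit on $m$ is necessary in Theorem~\ref{thm:main}(a), since a long run of requests for one file eventually breaks any fixed gap. We have proved the matching bounds only in the standard regime. Their form for Zipf popularity, and for caches larger than $\sqrt K$, remains open.

In conclusion, in the standard regime the decisive increase in storage is from one file per server to two. It makes exact balance of request rates possible, at a cost of the same order as nearest replica routing. Further storage reduces the excess cost due to the placement in proportion to $1/M$.

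\begin{thebibliography}{99}
\bibitem{JPS} M. Jafari Siavoshani, A. Pourmiri, and S. P. Shariatpanahi, ``Storage, communication, and load balancing trade-off in distributed cache networks,'' arXiv:1706.10209, 2017.
\bibitem{PJS} A. Pourmiri, M. Jafari Siavoshani, and S. P. Shariatpanahi, ``Proximity-aware balanced allocations in cache networks,'' in \emph{Proc. IPDPS}, 2017.
\bibitem{AKT} M. Ajtai, J. Koml\'os, and G. Tusn\'ady, ``On optimal matchings,'' \emph{Combinatorica}, vol. 4, 1984.
\bibitem{coded} M. Jafari Siavoshani, F. Parvaresh, A. Pourmiri, and S. P. Shariatpanahi, ``Coded load balancing in cache networks,'' arXiv:1707.09757, 2017.
\bibitem{KP} K. Kenthapadi and R. Panigrahy, ``Balanced allocation on graphs,'' in \emph{Proc. SODA}, 2006.
\bibitem{Pan} N. K. Panigrahy, P. Basu, D. Towsley, A. Swami, and K. K. Leung, ``On the analysis of spatially constrained power of two choice policies,'' arXiv:2011.02653, 2020.
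\bibitem{BF} N. Bansal and O. Feldheim, ``The power of two choices in graphical allocation,'' arXiv:2106.06051, 2021.
\bibitem{BCSV} P. Berenbrink, A. Czumaj, A. Steger, and B. V\"ocking, ``Balanced allocations: The heavily loaded case,'' \emph{SIAM J. Comput.}, vol. 35, 2006.
\bibitem{BKSS} P. Berenbrink, K. Khodamoradi, T. Sauerwald, and A. Stauffer, ``Balls-into-bins with nearly optimal load distribution,'' in \emph{Proc. SPAA}, 2013.
\bibitem{Kan} Y. Kanoria, ``Dynamic spatial matching,'' arXiv:2105.07329, 2021.
\bibitem{Haj} B. Hajek, ``Performance of global load balancing by local adjustment,'' \emph{IEEE Trans. Inf. Theory}, vol. 36, 1990.
\bibitem{JG} W. C. Jordan and S. C. Graves, ``Principles on the benefits of manufacturing process flexibility,'' \emph{Management Science}, vol. 41, 1995.
\bibitem{GGPW} A. Gupta, G. Guruganesh, B. Peng, and D. Wajc, ``Stochastic online metric matching,'' arXiv:1904.09284, 2019.
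\bibitem{LRS} T. Liang, A. Rakhlin, and K. Sridharan, ``Learning with square loss: Localization through offset Rademacher complexity,'' in \emph{Proc. COLT}, 2015.
\bibitem{Mat} J. Matou\v{s}ek, ``On embedding expanders into $\ell_p$ spaces,'' \emph{Israel J. Math.}, vol. 102, 1997.
\bibitem{BG} R. A. Berry and R. G. Gallager, ``Communication over fading channels with delay constraints,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, 2002.
\bibitem{AST} L. Ambrosio, F. Stra, and D. Trevisan, ``A PDE approach to a 2-dimensional matching problem,'' arXiv:1611.04960, 2016.
\bibitem{Neely} M. J. Neely, \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford Univ. Press, 2013.
\bibitem{Bur} D. L. Burkholder, ``Distribution function inequalities for martingales,'' \emph{Ann. Probab.}, vol. 1, 1973.
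\bibitem{Pet} V. V. Petrov, \emph{Sums of Independent Random Variables}. Springer, 1975.
\bibitem{MZ} R. Meir and T. Zhang, ``Generalization error bounds for Bayesian mixture algorithms,'' \emph{J. Mach. Learn. Res.}, vol. 4, 2003.
\end{thebibliography}

\appendices
\section{Some Probabilistic Inequalities}

\emph{Bernstein} \cite{BLM}. A sum of independent centered variables, each bounded in absolute value by $w$ and with total variance at most $\sigma^2$, exceeds $z>0$ with probability at most $\exp(-z^2/(2\sigma^2+2wz/3))$.

\emph{McDiarmid} \cite{BLM}. If a function of $k$ independent variables changes by at most $w$ when one variable changes, then it deviates from its mean by $z$ or more with probability at most $2\exp(-2z^2/(kw^2))$. In particular, the deviation is $O(w\sqrt k\log n)$ w.o.p.

\emph{Burkholder} \cite{Bur}. Martingale differences $D_i$ satisfy $\|\sum_iD_i\|_6=O\big((\sum_i\|D_i\|_6^2)^{1/2}\big)$.

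\emph{Kolmogorov--Rogozin} \cite{Pet}. Suppose that a real random variable lies in each interval of length $z$ with probability at most $1-c$. Then a sum of $M$ independent copies lies in each such interval with probability $O(1/\sqrt{cM})$.

\emph{Contraction} \cite{MZ}. Let $P$ and $z_1,\dots,z_k$ be bounded real functions of a parameter $g$, and let $\sigma_i$ be independent uniform signs. Then
\[
\E\sup_g\Big[\sum_i\sigma_i|z_i(g)|-P(g)\Big]\le\E\sup_g\Big[\sum_i\sigma_iz_i(g)-P(g)\Big].
\]

\end{document}
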